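\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\St}{\mathcal{S}}
\DeclareMathOperator{\clip}{clip}

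\begin{document}

\title{Optimal Complexity of Quantile Regression with Non-Convex Penalties and the Limits of Smoothing ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a nearly stationary point of quantile regression can be computed under the minimax concave penalty (MCP) or the smoothly clipped absolute deviation (SCAD) penalty. The smoothing ADMM of Mirzaeifard et al., called SIAD, comes with the convergence exponent $1/4$. We show that the best dimension-free exponent is $1/3$. Specifically, the deterministic complexity of finding a point whose Moreau envelope gradient has norm at most $\epsilon$ is $\Theta(\epsilon^{-3})$ products with the design matrix and its transpose. The lower bound holds although the loss, the penalty and the response are known. It even holds for orthogonal designs, where penalized least squares takes a single product, and it therefore covers ADMM with exact or coordinate-wise updates. It extends to randomized algorithms when the products carry an arbitrarily small relative error. We then show that SIAD needs $\Omega(\epsilon^{-4})$ iterations under every non-decreasing penalty schedule that keeps its two parameter conditions, even a schedule tuned to the data.
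\end{abstract}

\section{Introduction}

Quantile regression models a chosen percentile of a response, which makes it useful for heavy-tailed and heteroscedastic data \cite{koenker}. When few predictors matter, its loss is often combined with SCAD \cite{fan} or MCP \cite{zhang}, since these penalties leave large coefficients unshrunk. The resulting objective is neither smooth nor convex, so algorithms aim for a nearly stationary point.

Established solvers convexify the penalty in an outer loop and run coordinate descent \cite{peng} or the alternating direction method of multipliers (ADMM) \cite{gu} in an inner loop. Mirzaeifard, Venkategowda, Gogineni and Werner \cite{siad} removed the inner loop. Their SIAD algorithm smooths the loss at scale $k^{-1/2}$, raises the ADMM penalty like $k^{1/2}$, and has a reported residual of $o(k^{-1/4})$ at iteration $k$. The sub-gradient method has the same exponent: it makes the Moreau envelope gradient smaller than $\epsilon$ in $O(\epsilon^{-4})$ steps \cite{davis}. Accelerated double-loop methods need about $\epsilon^{-3}$ steps \cite{paquette,thekum}. Single-loop bounds of $O(\epsilon^{-3})$ \cite{bohm,yuan} and $O(\epsilon^{-5/2})$ \cite{lralm} are also known, but for a weaker criterion that allows a splitting error of order $\epsilon$.

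Lower bounds are available for larger problem classes. Building on the chain method of \cite{carmon}, Li and Pan \cite{lipan} proved that weakly convex minimization takes $\Omega(\epsilon^{-4})$ sub-gradient queries. For smooth non-convex--concave minimax problems, the bound is $\Omega(\epsilon^{-3})$ \cite{wu,pan,so}. These results let the adversary design the non-convex part of the objective and conceal it behind an oracle. They do not apply to penalized quantile regression, where the non-convex part is a known separable function and only a matrix is unknown. The classical bounds for an unknown matrix \cite{nemirovsky,ouyang} concern convex problems.

This work shows that the special structure of penalized quantile regression does not lower the exponent of the general minimax problem. We obtain three results:
\begin{itemize}
\item Every deterministic algorithm needs $\Omega(\epsilon^{-3})$ matrix--vector products, for both penalties and every quantile level. The hard instances have an orthogonal design and a single stationary point. The bound also holds for randomized algorithms with slightly inexact products.
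\item The lower bound is tight up to an absolute constant, including its dependence on the norm of the design, the initial objective and the concavity of the penalty. The matching method is a version of the known double-loop scheme.
\item On one explicit instance, SIAD needs $\Omega(\epsilon^{-4})$ iterations for all non-decreasing penalty schedules that satisfy its parameter conditions.
\end{itemize}

Several ingredients come from earlier work. Placing long convex chains between the stages of a non-convex chain is an idea from \cite{litian,zhangyang}, and sharing one Euclidean norm among all stages appears in \cite{lipan,wu}. The resisting oracle follows \cite{nemirovsky,ouyang}, and our rounding step is the one used in \cite{beckfiala}. What is new is a chain whose only non-convex term is separable, together with a way of hiding it in an orthogonal design. The usual rotation argument is unavailable, because a rotation changes the penalty. We use directions whose entries have mean zero but are skewed.

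Section \ref{sec:pre} fixes the model, and Section \ref{sec:hard} builds the hard instances. The two complexity bounds are proved in Section \ref{sec:proof}. Section \ref{sec:siad} treats SIAD, and Section \ref{sec:end} closes with the scope of the results.

\noindent\textit{\textbf{Mathematical Notations}}: Vectors and matrices are bold, $\one$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $u_+=\max\{u,0\}$, and $\clip$ is the projection onto $[-\frac12,\frac12]$. A function $F$ is $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex, and $\partial F$ is its sub-differential.

\section{Preliminaries}\label{sec:pre}

\subsection{Sparse Quantile Regression Framework}

For a design $\X\in\mathbb R^{n\times P}$, a response $\y\in\mathbb R^n$ and a level $\tau\in(0,1)$, the objective is
\begin{equation}\label{eq:F}
F(\w)=\frac1n h(\y-\X\w)+\sum_{p=1}^P g(w_p),\qquad
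h(\z)=\frac12\big(\|\z\|_1+(2\tau-1)\one^\top\z\big).
\end{equation}
Two samples with opposite residuals $\pm r$ contribute $|r|$ to $h$, whatever the value of $\tau$. The penalty $g$ is even and continuous, with $g(0)=0$ and
\begin{equation}\label{eq:g}
g'(u)=\min\{\lambda,\ \rho(\gamma\lambda-u)_+\},\qquad u>0.
\end{equation}
MCP has $\gamma\ge1$ and $\rho=1/\gamma$, while SCAD has $\gamma\ge2$ and $\rho=1/(\gamma-1)$. In both cases $\rho\le1$, $1\le\rho\gamma\le2$, and $F$ is non-negative and $\rho$-weakly convex.

We fix $\tau$, $\gamma$ and the type of penalty. The class $\mathcal C(L,\Delta)$ consists of all instances, with any $n$, $P$ and $\lambda>0$, such that $\|\X\|\le L\sqrt n$ and $F(\mathbf 0)\le\Delta$. An instance is \emph{orthogonal} if $\X^\top\X=nL^2\bI$.

\subsection{Smoothing ADMM}

Let $h_\mu$ be obtained from $h$ by replacing $|z_i|$ with $z_i^2/(2\mu)+\mu/2$ when $|z_i|<\mu$. It is convex, and
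\begin{equation}\label{eq:hmu}
0\le h_\mu-h\le \frac{n\mu}4,\qquad
\frac{\partial h_\mu}{\partial z_i}=\tau-\frac12+\clip\Big(\frac{z_i}{2\mu}\Big).
\end{equation}
SIAD \cite{siad} works with the function
\[
\mathcal L_{\sigma,\mu}(\w,\z,\bPsi)=h_\mu(\z)+n\sum_p g(w_p)+\bPsi^\top(\z+\X\w-\y)+\frac\sigma2\|\z+\X\w-\y\|^2 .
\]
All variables start at zero. Iteration $k\ge1$ minimizes $\mathcal L_{\sigma_k,\mu_k}$ over $w_1,\dots,w_P$ in turn and then over $\z$. It ends with $\bPsi^k=\bPsi^{k-1}+\sigma_k(\z^k+\X\w^k-\y)$. The analysis in \cite{siad} takes $\sigma_k\propto\sqrt k$ and uses two conditions: $\sigma_k\mu_k=\beta\ge\sqrt3$, and $\sigma_k>2n\rho/\min_p\|\X_{:,p}\|^2$.

\subsection{Stationarity Measure}

The \emph{slope} of a weakly convex function $F$ at $\w$ is $\operatorname{dist}(\mathbf 0,\partial F(\w))$. It equals the maximum of $-F'(\w;\bd)$ over $\|\bd\|\le1$. Hence restricting $F$ to a subspace cannot increase its slope. Also, if two weakly convex functions differ by an $\eta$-Lipschitz function, their slopes differ by at most $\eta$.

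\begin{definition}[\cite{davis}]
Let $\hat\w$ minimize $F+\rho\|\cdot-\w\|^2$, and put $\St(\w)=2\rho\|\w-\hat\w\|$. This is the norm of the Moreau envelope gradient. The point $\w$ is $\epsilon$-stationary if $\St(\w)\le\epsilon$.
\end{definition}

Optimality of $\hat\w$ and strong convexity give
\begin{equation}\label{eq:prox}
\operatorname{dist}(\mathbf 0,\partial F(\hat\w))\le\St(\w),\qquad
F(\w)\ge F(\hat\w)+\tfrac{3\rho}2\|\w-\hat\w\|^2 .
\end{equation}
The residual studied in \cite{siad} controls this measure.

\begin{lemma}\label{lem:res}
If $(\bd_w,\bd_z,\bd_\Psi)\in\partial\mathcal L_{\sigma,\mu}(\w,\z,\bPsi)$, then
\[
\St(\w)\le\frac2n\|\bd_w-\X^\top\bd_z\|+\sqrt{\rho\big(\mu+8\|\bd_\Psi\|_1/n\big)} .
\]
\end{lemma}
\begin{proof}
We have $\bd_\Psi=\z+\X\w-\y$. The vector $\be=(\bd_w-\X^\top\bd_z)/n$ equals $\boldsymbol\zeta-\X^\top\nabla h_\mu(\z)/n$ for some $\zeta_p\in\partial g(w_p)$. Put $D=\|\w-\hat\w\|$ and $E=\mu/4+2\|\bd_\Psi\|_1/n$. Convexity of $h_\mu$, weak convexity of $g$ and \eqref{eq:hmu} give $F(\hat\w)\ge F(\w)-\|\be\|D-\frac\rho2D^2-E$. By \eqref{eq:prox}, $\rho D^2\le\|\be\|D+E$. Thus $D\le\|\be\|/\rho+\sqrt{E/\rho}$.
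\end{proof}

The rates stated in \cite{siad} are $\|\bd\|=o(k^{-1/4})$ and $\|\bd_\Psi\|=o(k^{-3/4})$, with $\mu_k\propto k^{-1/2}$. By Lemma \ref{lem:res}, they give $\St(\w^k)=O(k^{-1/4})$. Our proofs do not depend on these rates.

\subsection{Oracle Model}

\begin{definition}
A matrix--vector algorithm receives $\y$ and all scalar parameters. It adaptively requests products $\X\bq$ or $\X^\top\bq$ for vectors $\bq$ of its choice, and then outputs a point. All other computation is free.
\end{definition}

On an orthogonal instance, $\mathcal L_{\sigma,\mu}$ is separable in $\w$. A coordinate sweep then coincides with exact minimization over $\w$, and both need only $\X^\top(\y-\z-\bPsi/\sigma)$. An ADMM iteration therefore costs two products. So on these instances the model contains SIAD and the ADMM solvers of \cite{gu}, with or without smoothing, momentum, restarts or parameter rules based on past iterates.

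\subsection{Euclidean Norms as Absolute Losses}

We need a form of the classical embedding of $\ell_2$ into $\ell_1$ \cite{flm}.

\begin{lemma}\label{lem:embed}
Fix $P$ and $\eta>0$. For every large enough $n_0$, there is $\bG\in\mathbb R^{n_0\times P}$ such that $\bG^\top\bG=\frac\pi2n_0\bI$ and $\x\mapsto\|\bG\x\|_1/n_0-\|\x\|$ is $\eta$-Lipschitz.
\end{lemma}
\begin{proof}
Take $\bG=\sqrt{\pi/2}\,\mathbf Z(\mathbf Z^\top\mathbf Z/n_0)^{-1/2}$, where $\mathbf Z$ has independent standard Gaussian entries. By the law of large numbers, the convex functions $\|\bG\x\|_1/n_0$ converge almost surely to $\|\x\|$, uniformly on the unit sphere. Suppose the error there is at most $\delta$. A sub-gradient $\be$ at a unit vector $\x$ then has $\|\be\|\le1+\delta$ and $\be^\top\x\ge1-\delta$, so $\|\be-\x\|^2\le4\delta+\delta^2$. Homogeneity gives the claim for small $\delta$.
\end{proof}

\section{Hard Instances for Sparse-Penalized Quantile Regression}\label{sec:hard}

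We first change units. For $\alpha>0$, the function $F(\alpha\w)/(\rho\alpha^2)$ has the form \eqref{eq:F} with data $\X/(\rho\alpha)$ and $\y/(\rho\alpha^2)$. Its penalty $g_a$, where $a=\gamma\lambda/\alpha$, satisfies
\[
g_a'(u)=\min\{a/(\rho\gamma),\ (a-u)_+\},\qquad u>0 .
\]
Thus $g_a$ is $1$-weakly convex and $a$-Lipschitz, and $g_a'(u)=(a-u)_+$ for $u\ge a/2$. The new stationarity measure, taken with modulus $1$, is $\St(\alpha\w)/(\rho\alpha)$. We keep these units until Theorem \ref{thm:lower}.

Fix positive integers $m,N,d$ and a number $\Lambda$ with
\begin{equation}\label{eq:par}
\sqrt N\le m\le N^2,\qquad T:=mN,\qquad d\ge3T,\qquad \Lambda\ge36N .
\end{equation}

\subsection{The Chain}

Define
\begin{equation}\label{eq:scalar}
\kappa(v)=|v-1|+\frac12\int_{-2}^0|v-\nu|\,d\nu,\qquad
\chi(v)=g_2(2-v)+\kappa(v),\qquad
\phi(s)=\frac15\chi(2s)+\frac45\chi\Big(-\frac s2\Big).
\end{equation}
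The function $\chi$ is $4$-Lipschitz. The function $\phi$ averages $\chi(s\xi)$ over a variable $\xi\in\{2,-\frac12\}$ with mean zero and variance one. The skewness of $\xi$ will make $\phi$ decrease on both sides of zero, so that an arbitrarily weak push to the right cannot be balanced near zero.

For $\bt\in\mathbb R^T$, put $\bar t_0=\frac12$. For $i\ge1$, put $\bar t_i=t_i$ if $N$ divides $i$, and $\bar t_i=\sqrt N\,t_i$ otherwise. With $r_i=\bar t_i-\bar t_{i-1}$ and $\theta=1/100$, let
\begin{equation}\label{eq:Phi}
\Phi(\bt)=\sum_{j=1}^m\phi(t_{jN})+\theta\sqrt N\|\br\| .
\end{equation}
We can write $\theta\sqrt N\br=\bA\bt-\bb$. Here $\bA$ is bidiagonal with $\|\bA\|\le2\theta N$, and $\bb=(\frac12\theta\sqrt N,0,\dots,0)^\top$. The unique point $\bt^*$ with $\br=\mathbf 0$ satisfies $t^*_T=\frac12$ and $\|\bt^*\|^2\le m/2$.

\subsection{The Hidden Directions}

Choose an integer $B$ so large that
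\begin{equation}\label{eq:B}
16d\sqrt m/B+4\sqrt{Td/B}\le10^{-4}.
\end{equation}
Split $P=Td+mB$ coordinates into short blocks $\mathcal J_1,\dots,\mathcal J_T$ of size $d$ and long blocks $\mathcal I_1,\dots,\mathcal I_m$ of size $B$. Put $\bar m=P/B$, so that $m\le\bar m\le2m$.

\begin{definition}
A unit vector $\bu_i\in\mathbb R^P$ is admissible for the index $i$ if:
\begin{enumerate}
\item it is supported on $\mathcal J_i\cup\mathcal I_j$ when $i=jN$, and on $\mathcal J_i$ otherwise;
\item its entries sum to zero on every block;
\item when $i=jN$, the entries of $\sqrt B\,\bu_i$ on $\mathcal I_j$ lie in $[-\frac12,2]$, and all but at most $d$ of them equal $-\frac12$ or $2$.
\end{enumerate}
A frame is a matrix $\bU=[\bu_1,\dots,\bu_T]$ with admissible columns.
\end{definition}

A frame has $\bU^\top\bU=\bI$ and $\bU^\top\one=\mathbf 0$. Put $\bPi=\bI-\bU\bU^\top$, $a=2/\sqrt B$ and $\bv=a\one-\w$. The objective will imitate
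\begin{equation}\label{eq:H}
H(\bv)=\frac1B\sum_{p=1}^P\chi(\sqrt Bv_p)+\|\bU(\bA\bU^\top\bv-\bb)\|+5\sqrt{\bar m}\,\|\bPi\bv\| .
\end{equation}
Since $g_a(w_p)=g_2(2-\sqrt Bv_p)/B$, the penalty supplies the $g_2$ terms of $H$ exactly. The samples must supply the rest.

\subsection{The Samples}

Choose a large integer $Q$, a small $\eta>0$, and then a large multiple $n_0$ of $2QP$, so that Lemma \ref{lem:embed} provides $\bG$ and $n=6n_0+P$ satisfies
\begin{equation}\label{eq:Q}
2\sqrt{\bar m}/Q+\eta\big(\|\bA\|+5\sqrt{\bar m}\big)+\Lambda\sqrt{P/n}\le10^{-4}.
\end{equation}
Let $\nu_l=-2l/Q$ for $1\le l\le Q$, and $\nu_l=1$ for $Q<l\le2Q$. Consider three groups, each with $n_0$ affine functions of $\w$:
\begin{enumerate}
\item $2\bar m(\sqrt Bv_p-\nu_l)$ for all $p$ and $l$, each repeated $n_0/(2QP)$ times;
\item the entries of $\bG\bU(\bA\bU^\top\bv-\bb)$;
\item the entries of $5\sqrt{\bar m}\,\bG\bPi\bv$.
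\end{enumerate}
For each such function $r(\w)$, include the two samples whose residuals are $\pm(n/n_0)r(\w)$. Each group then contributes its mean absolute value to $F$. The contribution of these $6n_0$ samples to $\X^\top\X/n$ is
\[
\boldsymbol\Sigma=\frac{2n}{n_0}\Big(4\bar m\bI+\frac\pi2\bU\bA^\top\bA\bU^\top+\frac{25\pi}2\bar m\bPi\Big).
\]
Since $n\le7n_0$ and $\bar m\le2N^2$, we have $\|\boldsymbol\Sigma\|\le14\cdot87N^2<\Lambda^2$.

The last $P$ samples make the design orthogonal. A positive definite tridiagonal matrix has a bidiagonal Cholesky factor, so
\[
\Lambda^2\bI-\boldsymbol\Sigma=c_1^2\bPi+\bU\bC^\top\bC\bU^\top
\]
for a number $c_1>0$ and a bidiagonal matrix $\bC$, neither of which depends on the frame. Append the rows of $\sqrt n\,(c_1\bPi+\bU\bC\bU^\top)$ with response zero. Then $\X^\top\X=n\Lambda^2\bI$. The parameters $B,Q,n_0$ and the matrix $\bG$ are the same for all frames.

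\section{Complexity Proof}\label{sec:proof}

The lower bound rests on three facts: the chain is steep except at one point, the regression objective inherits this property, and each product reveals only one column of the frame. We start with the chain.

\begin{lemma}[Slope Property]\label{lem:chain}
The slope of $\Phi$ exceeds $10^{-3}$ at every $\bt\ne\bt^*$.
\end{lemma}
\begin{proof}
From \eqref{eq:scalar}, $\chi'(v)=\max\{v,-2\}$ for $v\le0$ and $\chi'(v)=-v$ for $0\le v<1$. Moreover, $\partial\chi(1)=[-1,1]$, and $\partial\chi(v)\subseteq[0,4]$ for $v>1$. Now $\partial\phi(s)=\frac25[\partial\chi(2s)-\partial\chi(-s/2)]$. Its elements are at least $\frac1{10}$ for $s>\frac12$, at most $-\frac3{10}$ for $s\le-\frac12$, and equal to $-\frac35|s|$ for $|s|<\frac12$. Therefore
\begin{equation}\label{eq:dich}
\zeta\in\partial\phi(s),\quad|\zeta|<\tfrac1{10}\quad\Longrightarrow\quad s=\tfrac12\ \text{ or }\ \zeta=-\tfrac35|s| .
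\end{equation}

Suppose that $\br\ne\mathbf 0$ and that some $\be\in\partial\Phi(\bt)$ has $\|\be\|\le\theta/10$. Put $s_j=\bar t_{jN}$, $\bq=\sqrt N\br/\|\br\|$ and $q_{T+1}=0$. For some $\zeta_j\in\partial\phi(s_j)$,
\[
e_i=\theta\sqrt N(q_i-q_{i+1})\quad(N\nmid i),\qquad
e_{jN}=\zeta_j+\theta(q_{jN}-q_{jN+1}).
\]

We first eliminate the coordinates with $N\nmid i$. The mean of $q_i$ over the segment $(j-1)N<i\le jN$ is
\[
\bar q_j=(s_j-s_{j-1})/R,\qquad R=\sqrt N\|\br\| .
\]
Let $E_j$ be the norm of $(e_i)_{(j-1)N<i<jN}$. By the Cauchy--Schwarz inequality, $|q_i-\bar q_j|\le E_j/\theta$ on this segment. As $\|\bq\|=\sqrt N$, it follows that
\begin{equation}\label{eq:qbar}
0.9\le\|\bar\bq\|\le1 .
\end{equation}
Put $\bar q_{m+1}=E_{m+1}=0$ and $\bar e_j=\zeta_j+\theta(\bar q_j-\bar q_{j+1})$. Then $|\bar e_j-e_{jN}|\le E_j+E_{j+1}$, so
\begin{equation}\label{eq:ebar}
\|\bar\be\|\le3\|\be\|\le0.3\,\theta,\qquad
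\|\boldsymbol\zeta\|\le\|\bar\be\|+2\theta<0.03 .
\end{equation}

Call $j\in\{0,\dots,m\}$ high if $s_j=\frac12$, and low otherwise. By \eqref{eq:dich} and \eqref{eq:ebar}, every low index has $\zeta_j\le0$, and the low values $s_j$ form a vector of norm at most $0.05$. The index $0$ is high, and some index is low because $\bar\bq\ne\mathbf 0$. Hence the set $\mathcal K$ of low indices with a high neighbor is not empty. There are at most $2|\mathcal K|$ adjacent high--low pairs, so
\[
R\|\bar\bq\|=\|(s_j-s_{j-1})_{j=1}^m\|\le\tfrac12\sqrt{2|\mathcal K|}+0.1\le0.81\sqrt{|\mathcal K|}.
\]
By \eqref{eq:qbar}, $R\le\sqrt{|\mathcal K|}$.

For $j\in\mathcal K$, the number $R(\bar q_{j+1}-\bar q_j)$ is the sum of $s_l-s_j$ over the one or two neighbors $l$ of $j$. It is thus at least $0.45-0.1=0.35$. This gives $\bar e_j\le-0.35\,\theta/\sqrt{|\mathcal K|}$ for all $j\in\mathcal K$. Then $\|\bar\be\|\ge0.35\,\theta$, which contradicts \eqref{eq:ebar}.
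\end{proof}

Lemma \ref{lem:chain} gives a slope that does not depend on $m$ or $N$. We next transfer it to the regression objective.

\begin{lemma}[Localization Property]\label{lem:local}
Let $c_0=1/2000$. For every frame, $F(\mathbf 0)\le36m$, and the slope of $F$ exceeds $c_0$ everywhere except at $\w^*=a\one-\bU\bt^*$. If $\St(\w)\le c_0$, then $\bv=a\one-\w$ satisfies
\begin{equation}\label{eq:succ}
\bu_T^\top\bv\ge\tfrac14,\qquad\|\bv\|\le\sqrt m .
\end{equation}
\end{lemma}
\begin{proof}
At $\w=\mathbf 0$ we have $\bU^\top\bv=\mathbf 0$ and $\|\bv\|=2\sqrt{\bar m}$. The three groups contribute at most $5\bar m$, $(1+\eta)\|\bb\|$ and $10(1+\eta)\bar m$, and the other terms vanish. By \eqref{eq:par} and \eqref{eq:Q}, the total is at most $36m$.

Next consider $H$. The first sum in \eqref{eq:H} is $4\sqrt{\bar m}$-Lipschitz. If $\bPi\bv\ne\mathbf 0$, moving along $-\bPi\bv$ leaves the middle term fixed, so the slope of $H$ is at least $\sqrt{\bar m}\ge1$.

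Otherwise $\bv=\bU\bt$. Write the entries of $\sqrt B\,\bu_{jN}$ on $\mathcal I_j$ as $\xi_p=2\omega_p-\frac12(1-\omega_p)$ with $\omega_p\in[0,1]$. They sum to zero, so the $\omega_p$ have mean $\frac15$ and
\[
\phi(s)=\frac1B\sum_{p\in\mathcal I_j}\big[\omega_p\chi(2s)+(1-\omega_p)\chi(-s/2)\big].
\]
The bracket equals $\chi(s\xi_p)$ except at $d$ or fewer indices, where the difference is $16$-Lipschitz in $s$. The short blocks contribute a $4\sqrt{Td/B}$-Lipschitz function to the first sum in \eqref{eq:H}. By \eqref{eq:B}, $H(\bU\bt)-\Phi(\bt)$ is therefore $10^{-4}$-Lipschitz. With Lemma \ref{lem:chain}, we conclude that the slope of $H$ is at least $9\cdot10^{-4}$ at every $\bv\ne\bU\bt^*$.

It remains to compare $F$ with $H$. The first group contributes $\frac1B\sum_p\kappa_Q(\sqrt Bv_p)$, where $\kappa_Q=\frac1Q\sum_l|\cdot-\nu_l|$, and $\kappa_Q-\kappa$ is $(2/Q)$-Lipschitz. Lemma \ref{lem:embed} applies to the second and third groups. The last $P$ samples contribute a $\Lambda\sqrt{P/n}$-Lipschitz function. By \eqref{eq:Q}, $F(\w)-H(a\one-\w)$ is $10^{-4}$-Lipschitz, which proves the slope bound.

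If $\St(\w)\le c_0$, then \eqref{eq:prox} forces $\hat\w=\w^*$. Hence $\|\bv-\bU\bt^*\|\le c_0/2$, and \eqref{eq:succ} follows.
\end{proof}

Since $F$ is bounded below, its slopes have infimum zero, so $\w^*$ is its only stationary point. By \eqref{eq:succ}, a successful algorithm must find a vector correlated with $\bu_T$. The next two lemmas show how to prevent this.

\begin{lemma}\label{lem:round}
Given an index $i$ and at most $d-2$ vectors in $\mathbb R^P$, some admissible $\bu_i$ is orthogonal to all of them.
\end{lemma}
\begin{proof}
Add $\one$ to the list. If $i=jN$, consider the vectors $\boldsymbol\xi\in[-\frac12,2]^{\mathcal I_j}$ that are orthogonal to the restrictions of the listed vectors. They form a polytope containing $\mathbf 0$. At a vertex, at most $d-1$ entries lie strictly between the endpoints. Since $\xi_p^2\le1+\frac32\xi_p$ and $\sum_p\xi_p=0$, we have $\|\boldsymbol\xi\|^2\le B$. Set $\bu_i=\boldsymbol\xi/\sqrt B$ on $\mathcal I_j$.

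For every $i$, some non-zero vector supported on $\mathcal J_i$ is orthogonal to the whole list, because $|\mathcal J_i|=d$. Use the multiple of it that makes $\|\bu_i\|=1$.
\end{proof}

By construction, $\y$ depends on the frame only through $\bU\bb$, hence only through $\bu_1$. The design has the form
\begin{equation}\label{eq:X}
\X=\X_0+\sum_{l=1}^3\bG_l\bU\bM_l\bU^\top,\qquad
\bM_1=\bA,\quad\bM_2=\bI,\quad\bM_3=\bC-c_1\bI,
\end{equation}
where $\X_0$ and the $\bG_l$ do not depend on the frame. The three terms come from the second group, the third group and the last $P$ samples. Each $\bG_l$ is a multiple of an isometry, so comparison with the corresponding rows of $\X$ gives $\|\bG_l\|\|\bM_l\|\le2\|\X\|$.

Let $\X_k$ be \eqref{eq:X} with $\bu_{k+1},\dots,\bu_T$ replaced by zero. The \emph{probe} of a request $\X\bq$ is $\bq$, and the probes of a request $\X^\top\bq$ are the three vectors $\bG_l^\top\bq$.

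\begin{lemma}[Hiding Property]\label{lem:hide}
Let $\delta\ge0$ and $k<T$. Suppose every probe $\x$ of a request satisfies
\begin{equation}\label{eq:probe}
\sum_{i>k}(\bu_i^\top\x)^2\le(\delta/12)^2\|\x\|^2 .
\end{equation}
Then using $\X_{k+1}$ in place of $\X$ changes the answer by at most $\delta\|\X\|\|\bq\|$.
\end{lemma}
\begin{proof}
We have $\X-\X_{k+1}=\sum_l\bG_l\bU\bM_l'\bU^\top$, where $\bM_l'$ is $\bM_l$ with its leading block of order $k+1$ set to zero. Thus $\|\bM_l'\|\le2\|\bM_l\|$. As $\bM_l$ is bidiagonal, the first $k$ rows and columns of $\bM_l'$ vanish. Each of the three terms therefore changes the answer by at most $4\|\X\|(\delta/12)\|\bq\|$.
\end{proof}

We now return to the original units and state the main result.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L,\Delta>0$ satisfy $\rho\Delta\le L^2$, and let $\epsilon>0$ be small enough in terms of $\rho$, $L$ and $\Delta$. Consider a matrix--vector algorithm that makes at most $c\rho\Delta L\epsilon^{-3}$ requests.
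\begin{enumerate}
\item If it is deterministic, its output fails to be $\epsilon$-stationary on some orthogonal instance in $\mathcal C(L,\Delta)$.
\item If it is randomized, fix any $\delta>0$. There are such an instance and an oracle with errors at most $\delta\|\X\|\|\bq\|$ for which its output is $\epsilon$-stationary with probability at most $1/10$.
\end{enumerate}
\end{theorem}
\begin{proof}
Set
\[
\alpha=\frac{\epsilon}{c_0\rho},\qquad
\Lambda=\frac{c_0L}{\epsilon},\qquad
N=\Big\lfloor\frac\Lambda{36}\Big\rfloor,\qquad
m=\Big\lfloor\frac{\rho\Delta}{L^2}N^2\Big\rfloor .
\]
For small $\epsilon$, we have $\sqrt N\le m\le N^2$ and $T-2\ge c\rho\Delta L\epsilon^{-3}$ with an absolute $c>0$. Undoing the change of units, with $\lambda=a\alpha/\gamma$, gives $\X^\top\X=nL^2\bI$ and $F(\mathbf 0)\le36m\rho\alpha^2\le\Delta$. It also turns the tolerance $c_0$ into $\epsilon$. By Lemma \ref{lem:local}, it suffices to rule out \eqref{eq:succ} after at most $T-2$ requests.

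For the first claim, take $d=3T$. Choose any admissible $\bu_1$ and reveal $\y$. At request $k$, use Lemma \ref{lem:round} to choose $\bu_{k+1}$ orthogonal to all probes so far, including the current ones, and answer with $\X_{k+1}$. When the algorithm outputs $\w$, choose the remaining columns orthogonal to all probes and to $\bv=a\one-\w$. These columns include $\bu_T$. The list never has more than $3(T-2)+1\le d-2$ vectors. By Lemma \ref{lem:hide} with $\delta=0$, all answers are exact for the completed design. The algorithm thus has the same run on this fixed instance, and $\bu_T^\top\bv=0$.

For the second claim, take any frame and permute the coordinates within each block, uniformly and independently. The columns remain admissible and are independent. A random permutation of a zero-sum vector of length $D$ and norm at most one has mean zero and covariance at most $\bI/(D-1)$. Hence
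\[
\mathbb E(\bu_i^\top\x)^2\le\|\x\|^2/(d-1)\qquad\text{for every fixed }\x .
\]
Consider the run in which request $k$ is answered with $\X_{k+1}$. In it, request $k$ is independent of $\bu_{k+1},\dots,\bu_T$, and the output is independent of $\bu_T$. By Markov's inequality, the probability that some probe violates \eqref{eq:probe}, or that \eqref{eq:succ} holds, is at most
\[
\frac{3T\cdot144T/\delta^2+16m}{d-1}.
\]
Choose $d\ge3T$ so that this is at most $1/10$. By averaging, some fixed frame has the same bound over the randomness of the algorithm. Let the oracle answer with $\X_{k+1}$ when that is within the tolerance, and exactly otherwise. By Lemma \ref{lem:hide}, with probability at least $9/10$ the algorithm follows the run above and fails.
\end{proof}

\begin{remark}
The condition $\rho\Delta\le L^2$ holds in the standardized case $L=\Delta=1$, for every permitted $\gamma$. Note also that penalized least squares on the same data is separable, and is solved globally from the single product $\X^\top\y$.
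\end{remark}

The bound is attained by the proximal point method with an accelerated inner loop on a smoothed loss. This scheme is known \cite{paquette}; we include a short analysis that has no logarithmic factor.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
A deterministic matrix--vector algorithm finds an $\epsilon$-stationary point of every instance in $\mathcal C(L,\Delta)$ with at most $(32\rho\Delta\epsilon^{-2}+3)(8L\epsilon^{-1}+3)$ products.
\end{theorem}
\begin{proof}
Let $\mu=\epsilon^2/(4\rho)$, and let $F_\mu$ be \eqref{eq:F} with $h_\mu$ in place of $h$. Start at $\w=\mathbf 0$. In each round, apply $J=\lceil4L/\epsilon\rceil$ steps of FISTA \cite{fista} to $\Gamma=F_\mu+\rho\|\cdot-\w\|^2$, starting from $\w$, and call the result $\w^+$. If $F_\mu(\w)-F_\mu(\w^+)\le\epsilon^2/(32\rho)$, return $\w$. Otherwise continue from $\w^+$. A round costs $2J+1$ products. Since $F_\mu\ge0$ and $F_\mu(\mathbf 0)\le\Delta+\mu/4$, there are at most $32\rho\Delta\epsilon^{-2}+3$ rounds.

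The smoothed loss has an $L^2/(2\mu)$-Lipschitz gradient. The rest of $\Gamma$ is separable and $\rho$-strongly convex. If $\w^\circ$ minimizes $\Gamma$, then \cite[Theorem 4.4]{fista} and strong convexity give
\[
\Gamma(\w^+)-\Gamma(\w^\circ)\le\frac{L^2\|\w-\w^\circ\|^2}{\mu(J+1)^2}\le\frac12\big(\Gamma(\w)-\Gamma(\w^\circ)\big).
\]
If $\St(\w)>\epsilon$, then \eqref{eq:hmu} and \eqref{eq:prox} yield
\[
\Gamma(\w)-\Gamma(\w^\circ)\ge\Gamma(\w)-\Gamma(\hat\w)\ge\frac\rho2\|\w-\hat\w\|^2-\frac\mu4>\frac{\epsilon^2}{16\rho}.
\]
In that case $F_\mu(\w)-F_\mu(\w^+)\ge\Gamma(\w)-\Gamma(\w^+)>\epsilon^2/(32\rho)$, so $\w$ is not returned.
\end{proof}

\section{Worst-Case Results for SIAD}\label{sec:siad}

Theorems \ref{thm:lower} and \ref{thm:upper} leave room to improve the exponent of SIAD from $1/4$ to $1/3$. This section shows that another increasing schedule cannot achieve this. In our example, the iterate stays near zero until $\mu_k=O(\epsilon^2)$. By then its steps have size $O(\epsilon^3)$, and a distance of order $1/\epsilon$ remains. A long shallow slope is a standard device against small steps, used for example in \cite{lralm}. The initial trap is what makes one instance work for all schedules.

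\subsection{Setup}

Let $\lambda=20\epsilon$, where $\epsilon$ is so small that $6\lambda\le L$ and $\gamma\lambda^2\le\Delta/2$. Put $D=\Delta/\lambda\ge2\gamma\lambda$. Take $P=1$, $n=4n_0+1$, $x_A=0.6\lambda n/n_0$ and $x_B=0.5\lambda n/n_0$. The data consist of $n_0$ copies of each of the four samples
\[
\pm(x_A,\ x_AD),\qquad\pm(x_B,\ x_B\gamma\lambda),
\]
and one more sample $(x_0,y_0)$ with $x_0>0$, determined by $\X^\top\X=nL^2$ and $\X^\top\y=0$. As $x_A,x_B\le L/2$, we have $x_0=\Theta(\sqrt n)$ and $y_0=O(\sqrt n)$ when $n_0\to\infty$. Choose $n_0$ so that $x_0/n\le0.005\lambda$ and $|y_0|/n\le0.1\Delta$. Then
\begin{equation}\label{eq:one}
F(w)=0.6\lambda|w-D|+0.5\lambda|w-\gamma\lambda|+g(w)+F_0(w),
\end{equation}
where $F_0$ is convex and $0.005\lambda$-Lipschitz. Since $F(0)\le0.95\Delta$, this is an orthogonal instance in $\mathcal C(L,\Delta)$.

\subsection{Results}

\begin{theorem}[Schedule-Independent Bound]\label{thm:siad}
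Run SIAD on this instance with any sequences satisfying, for some $\beta>0$,
\[
2\rho/L^2\le\sigma_1\le\sigma_2\le\cdots,\qquad\sigma_k\mu_k\ge\beta .
\]
Then $\St(w^k)>\epsilon$ for all $k\le10^{-9}\beta\rho\Delta L^2\epsilon^{-4}$.
\end{theorem}
\begin{proof}
By \eqref{eq:g} and \eqref{eq:one}, all sub-gradients of $F$ on $(-\infty,D)$ are at most $-0.095\lambda<-\epsilon$. By \eqref{eq:prox}, every $\epsilon$-stationary point is therefore at least $D-\epsilon/(2\rho)$.

We first describe the iteration. Since $\X^\top\y=0$, we have $w^1=0$. Put $f_k=-\X^\top\bPsi^k/n$. For $k\ge1$, optimality of $w^{k+1}$ and the dual update give
\begin{equation}\label{eq:step}
w^{k+1}-w^k=\frac{f_k-\zeta_{k+1}}{\sigma_{k+1}L^2}+\frac{f_k-f_{k-1}}{\sigma_kL^2},\qquad\zeta_{k+1}\in\partial g(w^{k+1}).
\end{equation}
For a sample with residual $r^k=y-xw^k$, put $\psi^k=\frac12-\tau-\Psi^k$. The $\z$-update gives $\psi^k=\clip(z^k/(2\mu_k))$, and the dual update gives $\psi^k=\psi^{k-1}+\sigma_k(r^k-z^k)$. Eliminating $z^k$,
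\[
\psi^k=\clip\Big(\frac{\psi^{k-1}+\sigma_kr^k}{1+2\sigma_k\mu_k}\Big).
\]
For a pair with residuals $\pm r^k$, let $\omega_k=\psi^k_+-\psi^k_-$. Then $\omega_0=0$ and $|\omega_k|\le1$. As $\clip$ is non-decreasing and $1$-Lipschitz, $\omega_{k-1}\ge0$ and $r^k\ge0$ imply
\begin{equation}\label{eq:pair}
0\le\omega_k\le\frac{\omega_{k-1}+2\sigma_kr^k}{1+2\sigma_k\mu_k}\le\max\{\omega_{k-1},\ r^k/\mu_k\}.
\end{equation}
For the two types of pairs, we have
\begin{equation}\label{eq:force}
|f_k-0.6\lambda\omega^A_k-0.5\lambda\omega^B_k|\le0.005\lambda .
\end{equation}

Let $W=\lambda/(3\rho)\le\gamma\lambda/3$ and $\bar\sigma=\beta/(200\gamma\lambda^2)$. We claim that $|w^{k+1}|\le W$ whenever $\sigma_k\le\bar\sigma$. By induction, assume $|w^i|\le W$ for $i\le k$. For $1\le i\le k$, both positive samples have non-negative residuals, that of type $B$ is at most $4\gamma\lambda^2$, and $\mu_i\ge200\gamma\lambda^2$. By \eqref{eq:pair}, $\omega^A_i\in[0,1]$ and $\omega^B_i\in[0,0.02]$. Hence
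\begin{equation}\label{eq:range}
-0.005\lambda\le f_i\le0.615\lambda\qquad(0\le i\le k).
\end{equation}
Suppose $w^{k+1}>W$, and let $l\in\{1,\dots,k\}$ be the last index with $w^l\le0$. For $l\le i\le k$, we have $\zeta_{i+1}\ge\lambda-\rho w^{i+1}$. Thus $f_i-\zeta_{i+1}\le\rho(w^{i+1}-W)$, which is non-positive for $i<k$. Since $\sigma_i$ is non-decreasing, summation by parts and \eqref{eq:range} give
\[
\Big|\sum_{i=l}^k\frac{f_i-f_{i-1}}{\sigma_iL^2}\Big|\le\frac{0.62\lambda}{\sigma_lL^2}\le\frac{0.31\lambda}{\rho}\le W .
\]
Summing \eqref{eq:step} from $l$ to $k$ now yields $w^{k+1}\le\frac12(w^{k+1}-W)+W$, a contradiction. The case $w^{k+1}<-W$ is symmetric, because $-f_i\le\frac23\lambda$ as well. This proves the claim.

If $\sigma_k$ never exceeds $\bar\sigma$, no iterate is $\epsilon$-stationary. Otherwise, let $k_0$ be the first index at which it does. Then $|w^k|\le W$ for $k\le k_0$. By \eqref{eq:step} and \eqref{eq:force}, every step satisfies
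\begin{equation}\label{eq:speed}
|w^{k+1}-w^k|\le5\lambda/(\sigma_kL^2).
\end{equation}
The remaining distance is at least $D-\epsilon/(2\rho)-W\ge D/2$. Covering it takes at least
\[
\frac{D\bar\sigma L^2}{10\lambda}=\frac{\beta\Delta L^2}{2000\gamma\lambda^4}>10^{-9}\,\frac{\beta\rho\Delta L^2}{\epsilon^4}
\]
iterations, where we used $\rho\gamma\le2$.
\end{proof}

\begin{remark}
Take $\sigma_k\propto k^p$ with $0<p<1$. The trap lasts $\Omega(\epsilon^{-2/p})$ iterations, and \eqref{eq:speed} gives the further bound $\Omega(\epsilon^{-2/(1-p)})$. The choice $p=1/2$ of \cite{siad} is thus the only power compatible with $\epsilon^{-4}$. The power $1/3$, used in \cite{bohm,yuan} for the weaker criterion, would cost SIAD $\Omega(\epsilon^{-6})$ iterations here.
\end{remark}

\section{Conclusions}\label{sec:end}

For $\rho\Delta\le L^2$ and small $\epsilon$, quantile regression with MCP or SCAD has deterministic matrix--vector complexity $\Theta(\rho\Delta L\epsilon^{-3})$, and orthogonal designs are already the hardest. The exponent $1/4$ can therefore be raised to $1/3$ and no further. Retuning SIAD does not raise it, as long as the penalty is non-decreasing and the two parameter conditions hold from the first iteration.

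These are worst-case statements. The instances, including $n$ and $\lambda$, depend on $\epsilon$ and contain samples of high leverage, so faster asymptotic rates on a fixed data set are not excluded. Theorem \ref{thm:lower} does not cover methods that need individual entries of $\X$, such as \cite{peng}. We leave open the case of randomized algorithms with exact products, and whether a non-monotone schedule lets SIAD reach the exponent $1/3$.

\end{document}
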